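# The prior predictive process of deep ReLU networks at every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

At one input, the prior predictive distribution of a ReLU network with Gaussian weights, width $m$ and depth $L$ is known exactly. It becomes a normal log-normal mixture when $L$ is proportional to $m$. We characterize the joint distribution at any fixed finite set of pairwise non-collinear inputs, with no restriction on depth. It lies within $C\min\{L,\sqrt m\}/m$ in total variation of an explicit process: the infinite-width Gaussian process times the exponential of an independent Gaussian process, with an atom for dead networks. The worst error over all depths has exact order $m^{-1/2}$. We deduce that, for two or more inputs, the distance from the prior to the nearest Gaussian has exact order $\min\{1,L^2/m\}$. We also identify the limiting fluctuations of the random function at and beyond the threshold $L\asymp\sqrt m$.

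## 1 Introduction

A wide neural network of fixed depth with Gaussian weights is close to a Gaussian process, the NNGP (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). Depth degrades this approximation. For ReLU networks at a single input, Noci et al. (2021) computed the output density. They also showed that its moments tend to those of a Gaussian when $L\ll m$, and to those of a normal log-normal mixture when $L/m\to\gamma>0$.

Bayesian inference, however, uses the joint prior at the training and test inputs. Noci et al. asked for a stochastic process that incorporates their mixture. Weak convergence gives little guidance here, because deep ReLU networks align all inputs, so the weak limit is constant on the unit sphere. The information that distinguishes two inputs sits in small fluctuations around this constant. We therefore work in total variation, which detects fluctuations at every scale.

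**Contributions.**

- We construct a *normal log-normal process* and prove that it approximates the joint prior in total variation, uniformly over all depths. We find the exact order of the uniform error (Theorem 4.1).
- We determine the distance from the joint prior to the NNGP, and to the best Gaussian approximation, up to constants independent of width and depth. The governing parameter is $L^2/m$ (Theorem 5.1).
- We extend the single-input limit to a joint limit for the value of the network and its fluctuations across inputs (Theorem 5.2).

Section 3 fixes notation, and Section 4 presents the main theorem and the idea of its proof. Sections 5 and 6 give consequences for limits and for prior design. Complete proofs are in the appendix.

## 2 Related Work

The single-input problem is well understood. Noci et al. (2021) and Zavatone-Veth and Pehlevan (2021) found the exact density. Convergence in distribution in the proportional regime follows from the log-normal limit of Hanin and Nica (2020); see also Li et al. (2021) and Hanin (2024). We claim nothing new for one input.

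For several inputs and fixed depth, Favaro et al. (2025) proved quantitative central limit theorems, and Celli and Peccati (2025) obtained the optimal total variation rate $1/m$. The Edgeworth corrections of Celli (2026b) and Nica and Ortmann (2026) reach higher orders in $1/m$. These results cover many activations, and at fixed depth the corrected approximations are more accurate than ours. They are not uniform in depth. For general weights and activations, with biases, Celli (2026a) allows several inputs and depth $O((\log m)^{1/3})$.

Joint limits at proportional depth are known for linear networks (Bassetti et al., 2024) and for activations that approach the identity as the width grows (Li et al., 2022). For the ordinary ReLU, Jakub and Nica (2024) and Li and Nica (2024) study the angle between two hidden vectors. Our one-step expansion of the angle is of the same type as theirs. Our martingale decomposition of the angle follows an idea of Buchanan et al. (2021).

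The closest precedent for the scale $\sqrt m$ is Theorem 8.3 of Matzberger and Prochno (2026). They show that, for $\sqrt m\ll L\ll m$, the hidden representations of two antipodal inputs are much farther apart than the kernel predicts, because their lengths differ. They also exploit the strong correlation between the length changes of nearby vectors. The same mechanism underlies our results. We add the joint law of the outputs, valid at all depths, and sharp total variation estimates.

## 3 Background

### 3.1 Fully Connected Neural Network

Let $\sigma(t)=\max\{t,0\}$. We consider $L\ge1$ hidden layers of width $m$ and a scalar output:

$$
g^{(0)}(x)=x,\qquad g^{(l)}(x)=\sqrt{2/m}\;\sigma\big(W^{(l)}g^{(l-1)}(x)\big),\qquad f(x)=W^{(L+1)}g^{(L)}(x).
$$

All weights are independent standard Gaussians. By homogeneity this is the model in Theorem 5.1 of Noci et al. (2021), whose depth parameter is our $L+1$.

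Fix unit vectors $x_1,\dots,x_n$ with $n\ge2$ and $x_a\ne\pm x_b$ for $a\ne b$. Their number may exceed the input dimension. Other input norms only rescale the outputs. We identify a process with its vector of values at these inputs, and a kernel with its $n\times n$ matrix. Superscripts $a,b$ index the inputs.

Throughout, $m\ge m_0$. The constants $m_0,c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the inputs and on the order of any moment involved. **They never depend on $m$ or $L$.** We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathbf 1=(1,\dots,1)^\top$. Products and exponentials of vectors are coordinatewise.

### 3.2 Prior Predictive Distribution and Infinite Width

For standard Gaussians $z,z'$ with correlation $\cos\vartheta$, the formulas of Cho and Saul (2009) give

$$
\kappa(\cos\vartheta):=2\,\mathbb E[\sigma(z)\sigma(z')]=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},
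$$

$$
\Gamma(\cos\vartheta):=\frac45\operatorname{Cov}\big(\sigma(z)^2,\sigma(z')^2\big)=\frac{2}{5\pi}\Big(3\sin\vartheta\cos\vartheta+(\pi-\vartheta)(1+2\cos^2\vartheta)\Big)-\frac15 .
$$

Both functions act on matrices entrywise, and $\kappa(1)=\Gamma(1)=1$. Put $K_0(x,x')=\langle x,x'\rangle$ and $K_{l+1}=\kappa(K_l)$. The NNGP on the unit sphere is $F\sim\mathcal{GP}(0,K_L)$.

### 3.3 Total Variation

We use $d_{\rm TV}(U,V)=\sup_\psi|\mathbb E\psi(U)-\mathbb E\psi(V)|$, where $\psi$ ranges over measurable functions with values in $[0,1]$.

The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) states that $\mathbb E|u(\xi)-\mathbb Eu(\xi)|\le\sqrt{\pi/2}\,\mathbb E|\nabla u(\xi)|$ for a standard Gaussian vector $\xi$ and an integrable $C^1$ function $u$. Let $p$ be a positive $C^1$ density, and let $\tilde p$ be a Gaussian density with covariance at most $I/m$. Applying the inequality to $p/\tilde p$ gives

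$$
d_{\rm TV}(p,\tilde p)\le m^{-1/2}\int|\nabla\log p-\nabla\log\tilde p|\,p. \tag{1}
$$

## 4 Predictive Priors at Several Inputs

One layer multiplies the squared length of a vector by $S=\frac2m\sum_{i=1}^m\sigma(z_i)^2$, where the $z_i$ are independent standard Gaussians. Let $\Lambda$ have the law of $\frac12\log S$ conditioned on $S>0$. Its mean is

$$
\mu=\tfrac12\log\tfrac4m+\tfrac12\mathbb E\big[\psi_0(k/2)\mid k\ge1\big]=-\frac5{4m}+O(m^{-2}),
$$

where $k\sim\operatorname{Bin}(m,\frac12)$ and $\psi_0$ is the digamma function.

Define the **normal log-normal process** by

$$
Z(x)=\iota\,e^{G(x)}F(x),
$$

where the following three ingredients are independent:

$$
F\sim\mathcal{GP}(0,K_L),\qquad G\sim\mathcal{GP}\Big(L\mu,\ \frac5{4m}\sum_{l=0}^{L-1}\Gamma(K_l)\Big),\qquad \iota\sim\operatorname{Bernoulli}\big((1-2^{-m})^L\big).
$$

The factor $\iota$ accounts for a layer with no active neuron and matters only at exponential depth. If $L/m\to\gamma$, each $e^{G(x)}$ tends in law to $\mathcal{LN}(-\frac54\gamma,\frac54\gamma)$. So the one-point marginals recover the mixture of Noci et al.

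> **Theorem 4.1.** For every $L\ge1$,
> $$d_{\rm TV}\Big((f(x_a))_{a\le n},\,(Z(x_a))_{a\le n}\Big)\le C\,\frac{\min\{L,\sqrt m\}}{m}.$$
> The resulting uniform rate is sharp:
> $$c\,m^{-1/2}\le\sup_{L\ge1}d_{\rm TV}(f,Z)\le C\,m^{-1/2}.$$

The proof is in Appendix C. We describe its structure here.

**Lengths and angles.** Let $Y_l^a=\log|g^{(l)}(x_a)|$, and let $Q_l$ be the Gram matrix of the normalized hidden vectors. Given the hidden layers, $f=e^{Y_L}z$ with $z\sim\mathcal N(0,Q_L)$. We want to replace $Q_L$ by $K_L$ and $Y_L$ by $G$.

The angles at layer $l$ are $O(1/l)$, so this layer contributes variance $O(1/(ml^2))$ to $Y_L^a-Y_L^b$. These contributions are summable. The relative difference between two outputs therefore has a length part of order $m^{-1/2}$ and an angular part of order at most $1/L$.

**Shallow networks ($L\le\sqrt m$).** The output layer smooths any test function at scale $1$ in the direction $\mathbf 1$, and at scale $1/L$ in the other directions. This permits a Lindeberg replacement of the increments of $Y$. A martingale argument controls the dependence between lengths and angles.

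**Deep networks ($L>\sqrt m$).** Now the output layer smooths too little. We instead extract independent Gaussian noise from the second hidden layer.

> **Lemma 4.2.** There are a constant $c_1>0$ and a random vector $Y'$, built from the first two layers and independent auxiliary randomness, such that
> $$d_{\rm TV}\big((Y_2,Q_2),\,(Y'+\zeta,Q_2)\big)\lesssim m^{-1/2},$$
> where $\zeta\sim\mathcal N(0,c_1I/m)$ is independent of everything else.

On an event of probability $O(e^{-cm})$, the variables here are defined by the convention in Appendix B.1. By homogeneity, later layers carry $\zeta$ to the output unchanged. It therefore provides smoothing at every depth.

## 5 Analytic Insights into the Prior Predictive Process

### 5.1 Gaussianity Ends at Depth $\sqrt m$

At one input the prior is asymptotically Gaussian whenever $L=o(m)$. A second input changes the threshold.

> **Theorem 5.1.** For every $L\ge1$,
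> $$c\min\Big\{1,\frac{L^2}m\Big\}\le\inf_N d_{\rm TV}(f,N)\le d_{\rm TV}(f,F)\le C\min\Big\{1,\frac{L^2}m\Big\},$$
> where the infimum is over all nondegenerate Gaussian vectors in $\mathbb R^n$. If $m\to\infty$ and $L^2/m\to\infty$, then $d_{\rm TV}(f,F)\to1$.

Thus the constant in the fixed-depth rate $1/m$ grows like $L^2$, and no adjustment of the kernel improves this order. At $L\asymp\sqrt m$ every Gaussian approximation has error bounded away from zero, while $Z$ has error $O(m^{-1/2})$.

### 5.2 Infinite Width and Depth at Several Datapoints

Let $\mathcal H$ be the centered Gaussian process with $\mathcal H(x_1)=0$ and

$$
\mathbb E\big(\mathcal H(x)-\mathcal H(x')\big)^2=\frac52\sum_{l=0}^\infty\Big(1-\Gamma\big(K_l(x,x')\big)\Big).
$$

The terms of this series are $O(l^{-2})$. Let $\xi_0,\dots,\xi_n$ be independent standard Gaussians, independent of $\mathcal H$.

> **Theorem 5.2.** Suppose that $m\to\infty$, $\sqrt m/L\to\alpha\in[0,\infty)$ and $L2^{-m}\to0$. Then
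> $$\sqrt m\left(\frac{f(x_a)}{f(x_1)}-1\right)_{a\le n}\xrightarrow{d}\left(\mathcal H(x_a)+\frac{3\pi\alpha}{\sqrt2}\,\frac{\xi_a-\xi_1}{\xi_0}\right)_{a\le n}.$$
> If also $L/m\to\gamma\in[0,\infty)$, this holds jointly with $f(x_1)\xrightarrow{d}\xi_0e^U$, where $U\sim\mathcal N(-\frac54\gamma,\frac54\gamma)$ is independent of the other variables.

For $\sqrt m\ll L\ll2^m$, the relative fluctuations therefore have one and the same limit $\mathcal H$. This limit retains the geometry of the inputs. The fluctuations predicted by the NNGP correspond to the second term, which is exchangeable over $x_2,\dots,x_n$. Both theorems are proved in Appendix D.

## 6 Prior Design

Changing the weight variance of a layer multiplies $f$ by a constant. After rescaling, our results therefore cover all the generalized He priors of Noci et al. (2021). No choice of these variances changes the law of the output ratios or the distance to the Gaussian family.

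**Choosing the architecture.** To be within a small distance $\epsilon$ of a Gaussian on a fixed dataset, width of order $L^2/\epsilon$ is necessary and sufficient. Choosing $L\asymp m$ to obtain heavy tails produces functions whose relative variation across the unit inputs has order $m^{-1/2}$. Further depth does not reduce this variation until the network dies.

**Inference.** Let $\mathcal L$ be a bounded likelihood depending on the values at $x_1,\dots,x_n$. By Bayes' formula, the posteriors of these values under the priors $f$ and $Z$ differ in total variation by at most $2\,d_{\rm TV}(f,Z)\sup\mathcal L/\mathbb E\mathcal L(Z)$. Sampling from the prior $Z$ requires only two $n$-dimensional Gaussian vectors and a Bernoulli variable.

## 7 Discussion

Two independent Gaussian processes describe the joint prior of a scalar ReLU network at every depth, one for the angles and one for the lengths. The length process changes the joint law at depth $\sqrt m$, well before it changes the marginals at depth $m$.

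Our constants depend on the inputs, so datasets that grow with the width are not covered. We have proved that Theorem 4.1 is sharp for the supremum over depths, but not at each depth separately. Biases and vector outputs are also left open. Biases break the homogeneity that transports the noise of Lemma 4.2, and several outputs carry additional information about the random angles.

# Appendix

## A Properties of the Kernels

Let $h(d)=1-\kappa(1-d)$ on $[0,2]$, let $h_k$ be its $k$-th iterate, and put $\nu=\sqrt2/(3\pi)$. The limit in (i) below is known (Hayou et al., 2019).

**Lemma A.1.**

(i) For $0<d\le2$, we have $d/2\le h(d)\le\min\{1,d(1-2\nu\sqrt d)\}$. Moreover, $h_k(d)\le(d^{-1/2}+\nu k)^{-2}$ and $k^2h_k(d)\to9\pi^2/2$.

(ii) For $0<d\le1$ and $k\ge0$, we have $d\,h_k'(d)+d^2|h_k''(d)|\lesssim d(1+\nu k\sqrt d)^{-3}$.

(iii) $\Gamma$ is Lipschitz and strictly increasing. There is $c_0>0$ such that, for $l\ge1$,

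$$
K_l\succeq c_0l^{-2}I,\qquad \Gamma(K_l)\succeq\tfrac8{5\pi}K_l\succeq\tfrac8{5\pi^2}\mathbf 1\mathbf 1^\top .
$$

*Proof.* (i) We have $h(0)=0$, $h(2)=1$ and $h'(d)=1-\arccos(1-d)/\pi$. So $h$ is increasing and concave, which gives $d/2\le h(d)\le1$. Also $\sqrt{2d}\le\arccos(1-d)=\sqrt{2d}+O(d^{3/2})$. Integrating gives the remaining bound on $h$, and

$$
h(d)/d=1-2\nu\sqrt d+O(d^{3/2}),\qquad h'(d)=1-3\nu\sqrt d+O(d^{3/2}).
$$

Hence $h(d)^{-1/2}-d^{-1/2}$ is at least $\nu$ and tends to $\nu$ as $d\to0$. Summing along the orbit proves (i).

(ii) The expansions give $h'(d)\le(h(d)/d)^{3/2}e^{Cd}$, and (i) gives $\sum_{j\ge0}h_j(d)\lesssim\sqrt d$. By the chain rule,

$$
h_k'(d)\lesssim(h_k(d)/d)^{3/2}\le(1+\nu k\sqrt d)^{-3}.
$$

On $(0,1]$ we have $h'\ge\frac12$ and $|h''(d)|\lesssim d^{-1/2}$. Therefore

$$
\frac{|h_k''(d)|}{h_k'(d)}\le\sum_{j<k}\frac{|h''(h_j(d))|}{h'(h_j(d))}\,h_j'(d)\lesssim d^{-3/2}\sum_jh_j(d)\lesssim\frac1d .
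$$

(iii) By the Hermite expansion of $\sigma$, the power series $\kappa(\rho)=\frac1\pi+\frac\rho2+\cdots$ has nonnegative coefficients. Also $\Gamma(0)=0$ and $\Gamma'=\frac85\kappa$. The Schur product theorem gives $K_{l+1}\succeq\frac1\pi\mathbf 1\mathbf 1^\top+\frac12K_l$ and $\Gamma(K_l)\succeq\frac8{5\pi}K_l$.

If $u^\top K_1u=0$, then $\sum_au^a\sigma(\langle w,x_a\rangle)=0$ for all $w$. The hyperplanes $x_a^\perp$ are distinct, so the jump of the gradient across each one forces $u^a=0$. Thus $K_l\succ0$ for all $l\ge1$. Finally, with $\epsilon=9\pi^2/(2l^2)$, part (i) gives $K_l=(1-\epsilon)\mathbf 1\mathbf 1^\top+\epsilon(I+o(1))$ as $l\to\infty$. ∎

In particular, for $a\ne b$ and all $L\ge1$,

$$
\operatorname{Var}(G^a-G^b)=\frac5{2m}\sum_{l<L}\big(1-\Gamma(K_l^{ab})\big)\asymp\frac1m. \tag{2}
$$

## B Lengths and Angles

### B.1 The Layer Chain

We repeatedly use the Marcinkiewicz–Zygmund inequality: an average of $m$ independent copies of a centered variable $\xi$ has $L^p$ norm $O(m^{-1/2}\|\xi\|_p)$ for $p\ge2$.

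The variable $S-1$ is centered with variance $5/m$, and its third and fourth moments are $O(m^{-2})$. Bernstein's inequality gives $\mathbb P(|S-1|>\frac12)\lesssim e^{-cm}$. Given $k\ge1$ active neurons, $S$ has law $2\chi_k^2/m$, so $\|\Lambda\|_p\lesssim\log m$. Expanding the logarithm yields

$$
\mu=-\frac5{4m}+O(m^{-2}),\qquad v:=\operatorname{Var}\Lambda=\frac5{4m}+O(m^{-2}).
$$

We define one step from a correlation matrix $Q$. Draw an $m\times n$ matrix with independent $\mathcal N(0,Q)$ rows, and call its columns $z^a$. Put

$$
g^a=\sqrt{2/m}\,\sigma(z^a),\qquad S^a=|g^a|^2,\qquad \mathcal G=\{\max_a|S^a-1|\le\tfrac12\}.
$$

- The length increment is $X^a=\frac12\log S^a$ if $S^a>0$. Otherwise $X^a$ is an independent copy of $\Lambda$, the same copy for all such $a$. Each $X^a$ thus has exactly the law of $\Lambda$.
- The new matrix is $Q'^{ab}=\langle g^a,g^b\rangle/(|g^a||g^b|)$ on $\mathcal G$, and $Q'=\kappa(Q)$ off $\mathcal G$.

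From now on, $(Y_l,Q_l)$ denotes this chain, with $Y_0=0$, $Q_0=K_0$, $Y_l=Y_{l-1}+X_l$ and filtration $\mathcal F_l$. Up to time $T=m^3$, it can be coupled to agree with the network outside an event of probability $O(Te^{-cm})$.

At time $T$ we reset $Q_T$ to the absorbing state $\mathbf 1\mathbf 1^\top$, and write $Q_T^-$ for its value before the reset. Later increments are independent copies of $\Lambda\mathbf 1$. Finally, put $\theta(Q)=\max_{a,b}\sqrt{1-Q^{ab}}$.

### B.2 Angles

**Lemma B.1.** Let $d=1-Q^{ab}$ and $d'=1-Q'^{ab}$. Then $d'=h(d)(1+\varepsilon)$, where $\varepsilon\ge-1$ and, uniformly in $Q$,

$$
\|\varepsilon\|_p\lesssim m^{-1/2},\qquad|\mathbb E\varepsilon|\lesssim m^{-1},\qquad \mathbb E(d')^{1/4}\le\Big(1-\frac1{8m}\Big)d^{1/4}.
$$

*Proof.* If $d=0$, then $d'=0$ and we take $\varepsilon=0$. Otherwise set

$$
\alpha=\frac{|g^a-g^b|^2}{2h(d)}-1,\qquad\beta=S^a-1,\qquad\beta'=S^b-1,\qquad\delta=\frac{S^a-S^b}{\sqrt{2h(d)}}.
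$$

Each is an average of $m$ independent centered variables. The moments of the summands are bounded uniformly in $d$, because $\sigma$ is Lipschitz and $h(d)\ge d/2$. Off $\mathcal G$ we have $\varepsilon=0$. On $\mathcal G$,

$$
1+\varepsilon=\frac{1+\alpha-\delta^2/(\sqrt{1+\beta}+\sqrt{1+\beta'})^2}{\sqrt{(1+\beta)(1+\beta')}}.
$$

Hence, up to a remainder of $L^p$ norm $O(m^{-3/2})$,

$$
\varepsilon=\alpha-\frac{\beta+\beta'}2-\frac{\delta^2}4-\frac{\alpha(\beta+\beta')}2+\frac{3(\beta^2+\beta'^2)}8+\frac{\beta\beta'}4 .
$$

This proves the first two bounds.

As $d\to0$, the summands of $\alpha,\beta,\beta',\delta$ converge in $L^2$ to

$$
2\xi^21_{z>0}-1,\qquad2\sigma(z)^2-1,\qquad2\sigma(z)^2-1,\qquad-4\sigma(z)\xi,
$$

where $z,\xi$ are independent standard Gaussians. Their variances are $5,5,5,8$, and the first two have covariance $1$. So $m\mathbb E\varepsilon\to2$ and $m\mathbb E\varepsilon^2\to8$ as $d\to0$ and $m\to\infty$ jointly.

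For $x\ge-1$ we have $(1+x)^{1/4}\le1+\frac x4-\frac{3x^2}{32}+C|x|^3$. Since $\frac24-\frac{24}{32}=-\frac14$, there is a constant $d_*>0$ such that $\mathbb E(1+\varepsilon)^{1/4}\le1-\frac1{8m}$ for $d\le d_*$. For $d>d_*$, use instead $h(d)\le(1-2\nu\sqrt{d_*})d$ and $\mathbb E(1+\varepsilon)^{1/4}\le1+C/m$. ∎

**Lemma B.2.**

(i) For all $l\ge0$, we have $\|\theta(Q_l)\|_p\lesssim(l+1)^{-1}e^{-cl/m}$. The bound at $l=T$ also holds for $Q_T^-$.

(ii) For $1\le L\le m$, we can write $Q_L-K_L=\sum_{l=1}^LD_l+R$, where the $D_l$ are martingale differences and

$$
L^2\|D_l\|_2\lesssim\sqrt{\frac l{Lm}},\qquad L^2\|R\|_2\lesssim\frac Lm .
$$

(iii) For all $l\ge0$, we have $\|Q_l-K_l\|_2\lesssim(l+1)^{-3/2}m^{-1/2}$.

*Proof.* Fix $a\ne b$ and put $d_l=1-Q_l^{ab}$.

(i) It suffices to treat the chain without the reset and $p\ge2$. Let $A_l=\|\sqrt{d_l}\|_p$. Lemma B.1 gives $\mathbb E(1+\varepsilon)^{p/2}\le1+C/m$. With Lemma A.1(i) and Jensen's inequality, this yields

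$$
A_{l+1}^p\le(1+C/m)\,A_l^p\,(1-2\nu A_l).
$$

Thus $A_{l+1}^{-1}\ge(1-C/m)(A_l^{-1}+2\nu/p)$, and $A_l\lesssim1/\min\{l+1,m\}$. For $l\ge m$, Lemma B.1 then gives $\mathbb Ed_l^{1/4}\lesssim m^{-1/2}e^{-l/(8m)}$. By Cauchy–Schwarz,

$$
A_l^{2p}\le\mathbb Ed_l^{1/4}\;\mathbb Ed_l^{p-1/4}\lesssim m^{-2p}e^{-l/(8m)},
$$

which proves (i).

(ii) and (iii). Write $k=L-l$ and $\bar d_l=h(d_{l-1})$. Both $\bar d_l$ and $d_l=\bar d_l(1+\varepsilon_l)$ lie in $[0,1]$, and

$$
d_L-h_L(d_0)=\sum_{l=1}^L\big[h_k(\bar d_l(1+\varepsilon_l))-h_k(\bar d_l)\big].
$$

Put $s_l=\bar d_lh_k'(\bar d_l)$ and $w_l=\bar d_l(1+\nu k\sqrt{\bar d_l})^{-2}$, so that $s_l\lesssim w_l$. The $l$-th summand equals $s_l\varepsilon_l+O(w_l\varepsilon_l^2)$. For $\varepsilon_l\ge-\frac12$, this follows from Taylor's theorem and Lemma A.1(ii). For $\varepsilon_l<-\frac12$, every term is $O(w_l)$.

Since $w_l\le\min\{d_{l-1},(\nu k)^{-2}\}$, part (i) gives $\|w_l\|_2\lesssim L^{-2}$. Define

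$$
D_l^{ab}=-s_l\big(\varepsilon_l-\mathbb E[\varepsilon_l\mid\mathcal F_{l-1}]\big).
$$

Lemma B.1 gives the bound on $R$, and $\|D_l^{ab}\|_2\lesssim m^{-1/2}\|s_l\|_2\lesssim L^{-2}m^{-1/2}$. Orthogonality of martingale differences now proves (iii) at depths up to $m$. At larger depths, (iii) follows from (i) and Lemma A.1(i).

It remains to improve the bound on $D_l$ when $l\le L/2$. By (iii) and Chebyshev's inequality, the event $d_{l-1}<\frac12h_{l-1}(d_0)$ has probability $O(l/m)=O(l/L)$. On this event, $s_l\lesssim k^{-2}\lesssim L^{-2}$. Off it, $\bar d_l\gtrsim l^{-2}$, so Lemma A.1(ii) gives $s_l\lesssim k^{-3}\bar d_l^{-1/2}\lesssim l/L^3$. Hence $\|s_l\|_2\lesssim L^{-2}\sqrt{l/L}$. ∎

### B.3 Lengths

For $0\le\lambda\le t$, define the seminorm

$$
|u|_{\lambda,t}=\lambda|u^1|+t\max_a|u^a-u^1|.
$$

Call a $C^3$ function $\phi:\mathbb R^n\to\mathbb C$ **$(\lambda,t)$-smooth** if, uniformly in $y$,

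$$
|\mathrm D^j\phi(y)[u_1,\dots,u_j]|\lesssim\prod_{i\le j}|u_i|_{\lambda,t}\qquad(0\le j\le3).
$$

Let $N_l\sim\mathcal N(\mu\mathbf 1,v\,\Gamma(K_{l-1}))$ be independent of each other and of all other variables. The sum $N_1+\dots+N_L$ has the same mean as $G$, and its covariance differs by a scalar factor $1+O(1/m)$. Thus

$$
d_{\rm TV}(N_1+\dots+N_L,\,G)\lesssim1/m. \tag{3}
$$

**Lemma B.3.** Let $0\le\lambda\le t\le\sqrt m$, and let $\phi$ be $(\lambda,t)$-smooth. For every $l\ge1$,

$$
\big\|\,|X_l|_{\lambda,t}\big\|_2\lesssim\frac{\lambda+t/l}{\sqrt m},\qquad
\Big\|\sup_y\big|\mathbb E[\phi(y+X_l)\mid\mathcal F_{l-1}]-\mathbb E\phi(y+N_l)\big|\Big\|_2\lesssim\frac{\lambda^3}{m^2}+\frac{t^2}{(lm)^{3/2}}.
$$

*Proof.* Condition on $Q_{l-1}=Q$ and write $X=X_l$. Put $\tau=\theta(Q)+m^{-3}$ if $l\le T$, and $\tau=0$ otherwise. Decompose $X=\mu\mathbf 1+P+r$, where $P^a=(S^a-1)/2$. Conditionally,

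$$
\|P^a\|_p\lesssim m^{-1/2},\quad\|P^a-P^b\|_p\lesssim\tau m^{-1/2},\quad\|r^a\|_p\lesssim m^{-1},\quad\|r^a-r^b\|_p\lesssim\tau m^{-1}. \tag{4}
$$

For the last bound, $|r^a-r^b|\lesssim(|P^a|+|P^b|)|P^a-P^b|$ on $\mathcal G$, and the contribution of $\mathcal G^c$ is exponentially small. For $l>T$, all these differences vanish identically. With $w=\lambda+t\tau$, we obtain $\|\,|X|_{\lambda,t}\|_p\lesssim wm^{-1/2}$.

The vector $P$ is an average of $m$ independent centered vectors whose seminorms have $L^p$ norm $O(w)$. Its covariance is $\frac5{4m}\Gamma(Q)$. Let $\tilde P$ be a centered Gaussian with this covariance, and let $s=\sqrt{4mv/5}=1+O(1/m)$. Split $\phi(y+\mu\mathbf 1+\cdot)$ into its quadratic Taylor polynomial at $0$ and a remainder $\tilde\phi$.

*The remainder.* We have $|\mathrm D\tilde\phi(x)[u]|\lesssim|x|_{\lambda,t}^2|u|_{\lambda,t}$. So replacing $P+r$ by $P$, or $\tilde P$ by $s\tilde P$, changes $\mathbb E\tilde\phi$ by $O(w^3/m^2)$. To pass from $P$ to $\tilde P$, replace the $m$ summands one at a time by Gaussians with the same covariance. The first two moments match, so each replacement costs $O((w/m)^3)$.

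*The polynomial.* Both $P+r$ and $s\tilde P$ are centered, and all their coordinates have variance exactly $v$. By (4), the variances of their coordinate differences agree up to $O(\tau^2m^{-3/2})$. So their covariances agree to the same accuracy. The second partial derivatives of $\phi$ are $O(t^2)$, so the polynomial contributes $O(t^2\tau^2m^{-3/2})$.

Finally, Gaussian interpolation between the covariances $v\Gamma(Q)$ and $v\Gamma(K_{l-1})$ costs $O(t^2|Q-K_{l-1}|/m)$. The total conditional error, uniformly in $y$, is

$$
O\Big(\frac{(\lambda+t\tau)^3}{m^2}+\frac{t^2\tau^2}{m^{3/2}}+\frac{t^2|Q-K_{l-1}|}m\Big).
$$

Lemma B.2(i) gives $\|\tau\|_p\lesssim1/l$. Together with Lemma B.2(iii) and $t\le\sqrt m$, this proves both claims. ∎

### B.4 Proof of Lemma 4.2

By Lemma B.2(iii), $|Q_1-K_1|\le c_0/2$ outside an event of probability $O(1/m)$. On that exceptional event set $Y'=0$. Otherwise condition on $\mathcal F_1$ and write $Q=Q_1\succeq c_0I/2$.

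Write the columns used in the second step as $z^a=\sqrt m\,e^{s^a}\omega^a$ with $|\omega^a|=1$, and put $M^{ab}=\langle\omega^a,\omega^b\rangle$. On $\mathcal G$,

$$
(Y_2,Q_2)=\big(Y_1+U(\omega)+s,\ V(\omega)\big).
$$

Here $U^a=\log(\sqrt2|\sigma(\omega^a)|)$, and $V$ is the Gram matrix of the normalized vectors $\sigma(\omega^a)$. Define $U,V$ arbitrarily if one of these vectors vanishes.

By the polar coordinate formula, the density of $s$ given $\omega$ is

$$
p(s)\propto\exp\Big(m\sum_as^a-\frac m2\sum_{a,b}(Q^{-1})^{ab}M^{ab}e^{s^a+s^b}\Big).
$$

Averaging over both $s$ and $\omega$, we have $\|s^a\|_4+\|M^{ab}-Q^{ab}\|_4\lesssim m^{-1/2}$ and $\|e^{s^a}\|_4\lesssim1$. Since $|e^x-1-x|\le x^2(1+e^x)$, it follows that

$$
\mathbb E\big|M^{ab}e^{s^a+s^b}-M^{ab}-Q^{ab}(s^a+s^b)\big|\lesssim1/m .
$$

Let $A=I+Q^{-1}\circ Q$, where $\circ$ is the entrywise product, and let $\beta^a(\omega)=1-\sum_b(Q^{-1})^{ab}M^{ab}$. Then

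$$
\mathbb E\big|\nabla\log p(s)-m(\beta(\omega)-As)\big|\lesssim1 .
$$

By the Schur product theorem and the lower bound on $Q$, we have $I\preceq A\preceq c_1^{-1}I$ for a constant $c_1>0$. By (1), replacing the conditional law of $s$ by $\mathcal N(A^{-1}\beta,(mA)^{-1})$ therefore costs $O(m^{-1/2})$ in total variation.

Draw $\zeta'\sim\mathcal N(0,(A^{-1}-c_1I)/m)$ using fresh randomness, and set

$$
Y'=Y_1+U(\omega)+A^{-1}\beta(\omega)+\zeta'.
$$

Then $(Y_2,Q_2)$ is within $O(m^{-1/2})$ of $(Y'+\zeta,V(\omega))$. Since $V(\omega)=Q_2$ on $\mathcal G$, the lemma follows. ∎

### B.5 Very Close Inputs

Let $\mathcal C$ denote a standard Cauchy variable. The ratio of two standard Gaussians with correlation $\cos\vartheta$ has the law of $\cos\vartheta+\mathcal C\sin\vartheta$.

**Lemma B.4.** Let $\tilde f$ be a network of width $m$ with any number of hidden layers, possibly zero. For unit vectors $u,u'$ at angle $\vartheta$,

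$$
\mathbb P\big(|\tilde f(u')-\tilde f(u)|>|\tilde f(u)|/m\big)\lesssim m2^m\vartheta .
$$

*Proof.* Freeze all ReLU gates at their values for $u$. A given pre-activation in layer $l$, or the output, then becomes a linear form $\langle J,\cdot\rangle$. We first show that the law of $J$ is rotation invariant, using the sign symmetry of Hanin and Nica (2020).

Fix a gate pattern for the preceding layers with an open gate in each layer. The linear network with these gates defines a vector $\tilde J$, which is rotation invariant because the first weight matrix is. Now flip the signs of all incoming and outgoing weights of one preceding hidden neuron. This preserves $\tilde J$ and the law of the weights. In the linear network it flips that neuron's pre-activation and no other. These pre-activations are almost surely nonzero at $u$. So the event that $u$ produces the chosen pattern is independent of $\tilde J$. Patterns with a fully closed layer give $J=0$. This proves the invariance.

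In layer $l$ we have $\mathbb P(J\ne0)\le(1-2^{-m})^{l-1}$. If $u$ and $u'$ have different patterns, then some nonzero $J$ in the first layer of disagreement separates them. This has probability at most

$$
\sum_{l\ge1}m(1-2^{-m})^{l-1}\frac\vartheta\pi=\frac{m2^m\vartheta}\pi .
$$

If the patterns agree, the outputs are $\langle J,u\rangle$ and $\langle J,u'\rangle$ for the output vector $J$. Conditioned only on $J\ne0$, the ratio of these linear forms has the law of $\cos\vartheta+\mathcal C\sin\vartheta$. It differs from $1$ by more than $1/m$ with probability $O(m\vartheta)$. ∎

## C Proof of Theorem 4.1

Put $B=\min\{L,\sqrt m\}$ and $\eta=B/L$.

- In the *shallow case* $L\le\sqrt m$, set $l_0=0$, $\zeta=0$ and $\hat Y_l=Y_l$.
- In the *deep case* $L>\sqrt m$, set $l_0=2$, take $Y',\zeta$ from Lemma 4.2, and let $\hat Y_l=Y'+X_3+\dots+X_l$. Include $Y'$ in $\mathcal F_l$ for $l\ge2$. This does not change the transition laws.

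Fix a measurable $\psi:\mathbb R^n\to[0,1]$ and define

$$
\Psi(y,Q)=\mathbb E\,\psi(e^{y+\zeta}z),\qquad z\sim\mathcal N(0,Q)\text{ independent of }\zeta .
$$

### C.1 Regularity of the Smoothed Test Function

**Lemma C.1.**

(i) For symmetric $Q$ with $|Q-K_L|\le c_0/(2L^2)$, and for $j\le3$ and $k\le2$,

$$
\big|\mathrm D_y^j\mathrm D_Q^k\Psi(y,Q)[u_1,\dots,u_j;\Delta,\dots,\Delta]\big|\lesssim\eta^{\min\{k,1\}}\,(L^2|\Delta|)^k\prod_{i\le j}|u_i|_{1,B}.
$$

(ii) In the deep case, $|\Psi(y,Q)-\Psi(y,\mathbf 1\mathbf 1^\top)|\lesssim\sqrt m\,\theta(Q)$ for every correlation matrix $Q$.

*Proof of (i), shallow case.* Here $\eta=1$ and $B=L$. Put $A=Q^{-1/2}\operatorname{diag}(u)Q^{1/2}$ and $E=Q^{-1/2}\Delta Q^{-1/2}$. With $\exp$ denoting the matrix exponential,

$$
\Psi(y+u,Q+\Delta)=\mathbb E\,\psi\big(e^y\,(Q^{1/2}w)\big),\qquad w\sim\mathcal N\big(0,\exp(A)(I+E)\exp(A)^\top\big).
$$

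The derivatives of this density in $(A,E)$ at $(0,0)$ have $L^1$ norms bounded in terms of $n$. Since $|Q^{-1/2}|\lesssim L$, we have $|E|\lesssim L^2|\Delta|$. Splitting off $u^1I$ from $\operatorname{diag}(u)$ gives $|A|\lesssim|u|_{1,L}$.

*Proof of (i), deep case.* Split each direction as $u=u^1\mathbf 1+(u-u^1\mathbf 1)$. Put the derivatives in directions of the second kind on the density of $\zeta$. Each produces a factor $\sqrt m\,|u-u^1\mathbf 1|$. After removing these factors, it remains to bound $\partial_s^i\mathrm D_Q^k\,\mathbb E\Phi(e^sz)$ at $s=0$, where $i\le3$ and

$$
\Phi(x)=\mathbb E\big[\psi(e^{y+\zeta}x)\,J_0(\sqrt m\,\zeta)\big]
$$

for a polynomial $J_0$ of bounded degree and coefficients.

The function $\Phi$ is bounded. On each open orthant it is a Gaussian convolution in the variables $\log|x^a|$, with first derivatives $O(\sqrt m)$ and second derivatives $O(m)$ in those variables. Hence

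$$
|\Phi(x+r)+\Phi(x-r)-2\Phi(x)|\lesssim\sum_a\min\Big\{1,\frac{m|r|^2}{|x^a|^2}\Big\}. \tag{5}
$$

Indeed, Taylor's theorem applies if $\min_a|x^a|\ge2\sqrt m|r|$, and boundedness suffices otherwise.

For $k=0$, write $z=Q^{1/2}w$ with $w$ standard Gaussian, and differentiate the density of $e^sw$. The result is $O(1)$.

For $k\ge1$, put $\epsilon=c_0/(4L^2)$ and write

$$
z=x+\sqrt\epsilon\,\xi,\qquad x=(Q-\epsilon I)^{1/2}w,
$$

with independent standard Gaussian vectors $w,\xi$. Changing $Q$ to $Q+\Delta$ and multiplying by $e^s$ amounts to giving $(w,\xi)$ the law

$$
\mathcal N(0,e^{2s}I)\otimes\mathcal N\big(0,e^{2s}(I+\Delta/\epsilon)\big).
$$

The required derivative is therefore $\mathbb E[\Phi(x+\sqrt\epsilon\xi)J_1(w,\xi)]$, where $J_1$ is a polynomial of bounded degree with coefficients $O((|\Delta|/\epsilon)^k)$. This polynomial is even in $\xi$. Also $\mathbb E[J_1\mid w]=0$, because the law of $w$ does not depend on $\Delta$. So the derivative equals

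$$
\tfrac12\,\mathbb E\Big[\big(\Phi(x+\sqrt\epsilon\xi)+\Phi(x-\sqrt\epsilon\xi)-2\Phi(x)\big)J_1(w,\xi)\Big].
$$

Each $x^a$ has variance at least $\frac12$. Its density therefore stays bounded when the law of $w$ is weighted by a fixed power of $1+|w|$. Now apply (5) and the identity $\int_{\mathbb R}\min\{1,r^2/x^2\}\,dx=4|r|$. This gives the bound $O(\sqrt{m\epsilon}\,(|\Delta|/\epsilon)^k)$, and $\sqrt{m\epsilon}\lesssim\eta$.

*Proof of (ii).* We may assume $\theta(Q)\le m^{-1/2}$. Write $z=z^1\rho+r$, where $\rho$ is the first column of $Q$. The vector $r$ is symmetric, independent of $z^1$, and satisfies $\mathbb E|r|\lesssim\theta(Q)$. By (5) with $J_0=1$ and the same integral, deleting $r$ costs $O(\sqrt m\,\theta(Q))$. Replacing $\rho$ by $\mathbf 1$ is a shift of $y$ by $O(\theta(Q)^2)$, which costs $O(\sqrt m\,\theta(Q)^2)$. ∎

### C.2 The Upper Bound

**Step 1: reduction to the chain.** Let $q_L=(1-2^{-m})^L$. We claim that

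$$
\mathbb E\psi(f)=(1-q_L)\psi(0)+q_L\,\mathbb E\Psi(\hat Y_L,Q_L)+O(B/m). \tag{6}
$$

For $L<T$, use the coupling of Appendix B.1 and the bound $1-q_L\le T2^{-m}$. In the deep case, also use Lemma 4.2. Running the chain from $(Y'+\zeta,Q_2)$ produces $(\hat Y_L+\zeta,Q_L)$, and a Markov kernel cannot increase total variation.

For $L\ge T$, the same argument shows that $f$ is within $O(m^{-1/2})$ in total variation of

$$
\big(e^{\hat Y_T^a+\zeta^a}\tilde f(u^a)\big)_{a\le n}.
$$

Here $\tilde f$ is an independent network with $L-T$ hidden layers, and the $u^a$ are unit vectors with Gram matrix $Q_T^-$. Lemma B.2 gives $\mathbb E\theta(Q_T^-)\lesssim e^{-cm^2}$. By Lemma B.4, outside an event of probability $O(m2^me^{-cm^2})$,

$$
\tilde f(u^a)=e^{\epsilon^a}\tilde f(u^1)\quad\text{with }|\epsilon^a|\le2/m\text{ for all }a.
$$

The vector $\zeta$ is independent of all these variables. Deleting the shift $\epsilon$ therefore costs $O(\sqrt m\,|\epsilon|)=O(m^{-1/2})$.

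By rotation invariance, $\tilde f(u^1)$ is independent of $\hat Y_T$. It vanishes with probability $1-q_{L-T}$. Otherwise it is a standard Gaussian times the exponential of a sum of $L-T$ independent copies of $\Lambda$, exactly as in the chain after the reset. Since $|q_{L-T}-q_L|\le T2^{-m}$, (6) follows.

**Step 2: summing the replacement errors.** For a $(1,B)$-smooth function $\phi$, put

$$
\phi_l(y)=\mathbb E\phi(y+N_{l+1}+\dots+N_L).
$$

For $l\ge1$, Lemma A.1(iii) shows that the Gaussian sum has covariance at least $c\frac{L-l}m\mathbf 1\mathbf 1^\top$. It thus contains an independent one-dimensional Gaussian component along $\mathbf 1$. Derivatives along $\mathbf 1$ may be put either on $\phi$ or on the density of this component. Hence $\phi_l$ is $(\lambda_l,B)$-smooth with $\lambda_l=\min\{1,\sqrt{m/(L-l)}\}$.

Since $\sum_l\lambda_l^3\lesssim m$, Lemma B.3 gives

$$
\sum_{l=l_0+1}^L\Big\|\mathbb E[\phi_l(\hat Y_l)\mid\mathcal F_{l-1}]-\phi_{l-1}(\hat Y_{l-1})\Big\|_2\lesssim\frac1m+\frac{B^2}{m^{3/2}}\lesssim\frac Bm. \tag{7}
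$$

**Step 3: replacing the angles.** We show that

$$
\big|\mathbb E\Psi(\hat Y_L,Q_L)-\mathbb E\Psi(\hat Y_L,K_L)\big|\lesssim B/m. \tag{8}
$$

If $L>m$, Lemmas C.1(ii), B.2(i) and A.1(i) bound the left side by $O(\sqrt m/L)=O(m^{-1/2})$.

Suppose $L\le m$, and let $H(y)=\eta^{-1}L^{-2}\nabla_Q\Psi(y,K_L)$. Its entries are $(1,B)$-smooth by Lemma C.1(i). For any correlation matrix $Q$, with $s=L^2|Q-K_L|$,

$$
\Psi(y,Q)-\Psi(y,K_L)=\eta\,\big\langle H(y),L^2(Q-K_L)\big\rangle+O(\eta s^2).
$$

For $s\le c_0/2$, this is Taylor's theorem. For larger $s$, the linear term is $O(\eta s)$ and the left side is $O(\eta\sqrt s)$. The latter bound is trivial in the shallow case. In the deep case it follows from Lemma C.1(ii) and $\theta(Q)+\theta(K_L)\lesssim\sqrt s/L$.

Take $Q=Q_L$ and apply Lemma B.2. The quadratic error and the term $R$ each contribute $O(\eta L/m)=O(B/m)$. Put $M_l=L^2(D_1+\dots+D_l)$, so that $\|M_l\|_2\lesssim\sqrt{l/m}\le1$. It remains to show that $|\mathbb E\langle H(\hat Y_L),M_L\rangle|\lesssim L/m$.

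Define $H_l$ from $H$ as in Step 2. Since $\mathbb E[D_l\mid\mathcal F_{l-1}]=0$, telescoping gives

$$
\begin{aligned}
\mathbb E\langle H(\hat Y_L),M_L\rangle={}&\mathbb E\langle H_{l_0}(\hat Y_{l_0}),M_{l_0}\rangle
+\sum_{l>l_0}\mathbb E\big\langle H_l(\hat Y_l)-H_{l-1}(\hat Y_{l-1}),\,M_{l-1}\big\rangle\\
&+\sum_{l>l_0}\mathbb E\big\langle H_l(\hat Y_l)-H_l(\hat Y_{l-1}),\,L^2D_l\big\rangle .
\end{aligned}
$$

The initial term is zero in the shallow case, and $O(m^{-1/2})=O(L/m)$ in the deep case. The first sum is $O(B/m)$ by conditioning on $\mathcal F_{l-1}$, Cauchy–Schwarz and (7). By Lemmas B.2(ii) and B.3, the second sum is at most a constant times

$$
\sum_{l\le L}\frac{1+B/l}{\sqrt m}\sqrt{\frac l{Lm}}\lesssim\frac{L+B}m\lesssim\frac Lm .
$$

This proves (8).

**Step 4: replacing the lengths.** The function $\phi=\Psi(\cdot,K_L)$ is $(1,B)$-smooth. By (7),

$$
\mathbb E\Psi(\hat Y_L,K_L)=\mathbb E\,\psi\big(e^{\hat Y_{l_0}+\zeta+N_{l_0+1}+\dots+N_L}F\big)+O(B/m).
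$$

In the shallow case the exponent is already $N_1+\dots+N_L$.

In the deep case, use Lemma 4.2 again to replace $Y'+\zeta$ by $Y_2=X_1+X_2$, at cost $O(m^{-1/2})$. By Lemma A.1(iii), $\operatorname{Cov}N_3\succeq cI/m$. So $y\mapsto\mathbb E\psi(e^{y+N_3+\dots+N_L}F)$ is $(\sqrt m,\sqrt m)$-smooth. Two applications of Lemma B.3 replace $X_2$ by $N_2$ and then $X_1$ by $N_1$, again at cost $O(m^{-1/2})$.

Combining this with (3), (6) and (8) gives $|\mathbb E\psi(f)-\mathbb E\psi(Z)|\lesssim B/m$, uniformly in $\psi$. ∎

### C.3 Sharpness

Take $L=\gamma m$ for a fixed integer $\gamma$. Let $\vartheta=\arccos K_L^{12}$ and $\Theta=\arccos Q_L^{12}$. Then $\vartheta\sim3\pi/L$, whereas $\mathbb E\Theta\lesssim L^{-1}e^{-c\gamma}$ by Lemma B.2(i). Fix $\gamma$ so large that $\mathbb E\Theta\le\vartheta/4$.

We test with $|f(x_2)/f(x_1)|^{it}$, set to zero where undefined. Here $t=\epsilon\sqrt m$ and $\epsilon$ is a small constant. For $0\le s\le\pi$,

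$$
\varrho(s):=\mathbb E|\cos s+\mathcal C\sin s|^{it}=\frac{\cosh(t(\pi/2-s))}{\cosh(t\pi/2)}.
$$

This is Poisson's formula: $r^{it}$ times the right side is a bounded harmonic function of $re^{is}$ in the upper half-plane, with boundary values $|x|^{it}$. We have $|1-\varrho(s)|\le ts$, and $1-\varrho(\vartheta)\sim t\vartheta$ as $m\to\infty$.

Let $\phi(y)=e^{it(y^2-y^1)}$, where the superscripts are coordinates. Up to exponentially small errors, the test function has expectation $\mathbb E[\phi(Y_L)\varrho(\Theta)]$ under the network, and $\varrho(\vartheta)\mathbb E\phi(G)$ under $Z$.

The function $\phi$ and its Gaussian convolutions are $(0,t)$-smooth. Telescoping with Lemma B.3 and using (3) gives

$$
|\mathbb E\phi(Y_L)-\mathbb E\phi(G)|\lesssim t^2m^{-3/2}+m^{-1}.
$$

By (2), $\mathbb E\phi(G)\ge\frac34$ when $\epsilon$ is small. The factor $\varrho(\vartheta)$ therefore lowers the expectation under $Z$ by at least $(\frac34-o(1))t\vartheta$. The factor $\varrho(\Theta)$ changes the network's expectation by at most $t\vartheta/4$. For large $m$, the two expectations differ by at least

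$$
\frac{t\vartheta}3-C\big(t^2m^{-3/2}+m^{-1}\big)\ge(c\epsilon-C\epsilon^2)m^{-1/2}-Cm^{-1}.
$$

Choosing $\epsilon$ small proves $\sup_Ld_{\rm TV}(f,Z)\gtrsim m^{-1/2}$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

**Upper bound.** We may assume $L\le\sqrt m$. Expand the $(1,L)$-smooth function $\Psi(\cdot,K_L)$ at zero. By (2),

$$
|\mathbb E\psi(e^GF)-\mathbb E\psi(F)|\lesssim|\mathbb EG|_{1,L}+\mathbb E|G|_{1,L}^2\lesssim L^2/m .
$$

Theorem 4.1 and the bound $1-q_L\le L2^{-m}$ finish the estimate.

**Lower bound.** Let $N$ be a nondegenerate Gaussian. The law of $f$ is symmetric, so

$$
d_{\rm TV}(N,N-\mathbb EN)\le d_{\rm TV}(N,-N)\le2\,d_{\rm TV}(f,N).
$$

At the cost of a factor $3$, we may therefore assume that $N$ is centered. Since $N$ has no atom at zero, $d_{\rm TV}(Z,N)\ge d_{\rm TV}(e^GF,N)$.

The ratio of the second coordinate of $N$ to the first is Cauchy, with some location and scale. For $t>0$, its characteristic function at $2t$ is thus the square of its value at $t$. If $\chi$ is the characteristic function of the same ratio for $e^GF$, it follows that

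$$
6\,d_{\rm TV}(e^GF,N)\ge|\chi(2t)-\chi(t)^2|.
$$

For $e^GF$, the ratio has the law of $V(\cos\vartheta+\mathcal C\sin\vartheta)$, where $\cos\vartheta=K_L^{12}$ and $V=e^{G(x_2)-G(x_1)}$ is independent of $\mathcal C$. With $W=\exp(itVe^{i\vartheta})$, we obtain

$$
\chi(2t)-\chi(t)^2=\mathbb E(W-\mathbb EW)^2 .
$$

On $x>0$, the function $x\mapsto\exp(itxe^{i\vartheta})$ has second derivative bounded by $t^2$. Its first derivative at $1$ has modulus $te^{-t\sin\vartheta}$. By (2), $\operatorname{Var}V\asymp1/m$ and $\|V-1\|_4\lesssim m^{-1/2}$. For $t\le\sqrt m$, Taylor expansion at $1$ therefore gives

$$
|\mathbb E(W-\mathbb EW)^2|\ge c\,\frac{t^2e^{-2t\vartheta}}m-C\,\frac{t^3}{m^{3/2}}.
$$

Take $t=\epsilon B$ with $\epsilon$ small. Since $\vartheta\lesssim1/L$, this gives $d_{\rm TV}(Z,N)\gtrsim B^2/m$. By Theorem 4.1,

$$
d_{\rm TV}(f,N)\ge\frac{cB^2-CB}m .
$$

This proves the lower bound for $L\ge L_0$, where $L_0$ is a constant and $m_0\ge L_0^2$.

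For each of the finitely many $L<L_0$, one input suffices. We have $f(x_1)\overset d=\sqrt\Pi\,\xi$, where $\Pi$ is a product of $L$ independent copies of $S$ and $\xi$ is an independent standard Gaussian. Its characteristic function $\chi_1$ satisfies

$$
\chi_1(\sqrt2)-\chi_1(1)^2=\operatorname{Var}(e^{-\Pi/2}).
$$

The left side vanishes for every centered Gaussian. The right side is at least $c/m$, by the limit $\sqrt m(\Pi-1)\xrightarrow{d}\mathcal N(0,5L)$, the delta method and Fatou's lemma. Hence $d_{\rm TV}(f,N)\gtrsim1/m$.

**The case $L^2/m\to\infty$.** Choose $r$ with $1/L\ll r\ll m^{-1/2}$. Consider the event that the first output is nonzero and the ratio of the second output to the first lies in $[1-r,1+r]$. Its probability under $F$ tends to one. Under $Z$, given $F$, it requires $G(x_2)-G(x_1)$ to lie in an interval of length $O(r)$. By (2), this has probability $O(r\sqrt m)\to0$. Theorem 4.1 now gives $d_{\rm TV}(f,F)\to1$. ∎

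### D.2 Proof of Theorem 5.2

By Theorem 4.1 and $L2^{-m}\to0$, we may replace $f$ by $e^GF$. By (2), $\sqrt m\,(G^a-G^1)_a$ converges in law to $(\mathcal H(x_a))_a$.

Lemma A.1(i) gives $L^2\mathbb E(F^a-F^b)^2\to9\pi^2$ for $a\ne b$, and $L\operatorname{Cov}(F^1,F^a-F^1)\to0$. Therefore

$$
\big(F^1,\ L(F^a-F^1)_a\big)\xrightarrow{d}\Big(\xi_0,\ \tfrac{3\pi}{\sqrt2}(\xi_a-\xi_1)_a\Big).
$$

The first assertion follows from the independence of $F$ and $G$ and the identity

$$
\frac{e^{G^a}F^a}{e^{G^1}F^1}=e^{G^a-G^1}\Big(1+\frac{F^a-F^1}{F^1}\Big).
$$

If $L/m\to\gamma$, then $G^1\xrightarrow{d}U$. All coordinates of $G$ have the same variance, so

$$
\operatorname{Cov}\big(G^1,\sqrt m\,(G^a-G^1)\big)=-\tfrac12\sqrt m\operatorname{Var}(G^a-G^1)\to0 .
$$

This gives the joint convergence and the independence of $U$. ∎
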